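\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MkMn}{$M^k/M/n$}
\newcommand{\resv}[1]{\rho^*_{\mathrm{Resv}(#1)}}

\title{The Throughput of the MDS Queue:\\ A Short Proof by Counting Idle Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A storage system that uses an $(n,k)$ MDS code must serve each read at $k$
distinct servers, and this can leave servers idle while requests wait. Shah,
Lee and Ramchandran quantified the effect for $n$ identical exponential servers
of unit rate. Their throughput theorem states that the MDS queue and the
\MkMn$(t)$ queues have maximum throughput $n/k$, and that for $t\ge1$ and fixed
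$k$ the MDS-Reservation$(t)$ queue loses only a fraction $O(n^{-2})$ of this.
It also gives the exact loss when $t=1$ and $k$ is $2$ or $3$.

In this paper, we give an elementary proof of the whole theorem, without
quasi-birth-death processes or matrices. A coupling reduces the bound to $t=1$.
There it follows from one balance equation, for the number of idle servers
multiplied by the number of jobs left in the first waiting batch. This equation
bounds the fraction lost by $k^2/(4n(n-k+2))$ for all $1\le k\le n$, and it also
leads to the two exact formulas.
\end{abstract}

\section{Introduction}\label{sec:intro}
Erasure codes let a data center protect its files with far less storage than
replication needs. With an $(n,k)$ Maximum-Distance-Separable (MDS) code, each
of $n$ servers holds one coded piece of a file, and any $k$ pieces determine
the file. A read request is thus a batch of $k$ jobs that must go to $k$
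different servers. For instance, when $n=4$ and $k=2$, a server that has just
delivered one piece of a file cannot deliver the second. It must move on to a
later request or stay idle.

Shah, Lee and Ramchandran~\cite{shah} called the resulting system, with
identical exponential servers, the MDS queue. They introduced two families of
policies to bound its performance: MDS-Reservation$(t)$, in which a server may
look only $t$ batches into the buffer, and \MkMn$(t)$, which drops the
requirement of distinct servers when more than $t$ batches wait. Their
throughput theorem~\cite[Theorem~8]{shah} says that looking ahead costs nothing
if it is unlimited, and that for fixed $k$ and any $t\ge1$ it costs only a
fraction $O(n^{-2})$ of the throughput. Their proof represents the queue as a
quasi-birth-death (QBD) process and requires a null vector of a matrix whose
size grows with $k$.

In this paper, we prove that theorem directly. Throughput is lost only through
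idle servers, so it suffices to find their mean number. Take $t=1$ and a buffer
that never runs out. Let $z$ be the number of idle servers, and $w$ the number
of jobs of the first waiting batch that have not started. The product $wz$
decreases at mean rate $(n-k+w)z$ and increases at mean rate $(k-w-z)w$. In
steady state the two rates agree on average, so $\E z=O(1/n)$ for fixed $k$.
Out of $n$ servers, this is a fraction $O(n^{-2})$. The stationary distribution
is not needed. The remaining claims follow from two short comparisons and, for
$k=2$ and $k=3$, a few lines of algebra.

Section~\ref{sec:model} defines the queues, and Section~\ref{sec:literature}
reviews earlier work. Section~\ref{sec:approach} sets up the description of the
state that we use throughout. Section~\ref{sec:reservation} treats the
MDS-Reservation$(t)$ queues, Section~\ref{sec:comparison} states the throughput
theorem, and Section~\ref{sec:discussion} lists open problems. Proofs are in the
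appendix.

\section{The MDS Queue System Model}\label{sec:model}
Fix integers $1\le k\le n$. There are $n$ servers and one buffer, which holds
batches of $k$ jobs in their order of arrival. Service times are independent
and exponential, and we choose the unit of time so that their rate is $\mu=1$.
A batch is \emph{waiting} if one of its jobs has not started, and \emph{served}
once all its jobs have finished.

\begin{definition}[Scheduling policies of \cite{shah}]
\mbox{}
\begin{itemize}
\item \emph{MDS-Reservation$(t)$}, for $t\ge1$. Call the first $t$ waiting
batches the \emph{window}. A free server takes a job from the earliest batch in
the window from which it has not yet taken one. If there is no such batch, it
idles until there is.
\item \emph{MDS}. This is the same policy with $t=\infty$.
\item \emph{\MkMn$(t)$}, for finite $t\ge0$. While at most $t$ batches wait, the
MDS policy is used. While more than $t$ wait, every free server takes a job from
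the first waiting batch, even if it has had one from that batch before.
\end{itemize}
\end{definition}

A queue is \emph{backlogged} if infinitely many batches are present at time $0$,
when the servers take the first $n$ jobs. The \emph{maximum throughput} $\rho^*$
is the almost sure long-run number of batches served per unit time in the
backlogged queue. Theorem~\ref{thm:arrivals} confirms that this is the largest
rate attainable with Poisson arrivals, and that it is the stability threshold.

\section{Related Literature}\label{sec:literature}
\subsection{Throughput of coded storage systems}
Huang et al.~\cite{huang} introduced the policy with $t=1$ for $k=2$, and found
its throughput from the balance equations of the whole queue. The general
theorem is due to~\cite{shah}; see also the journal version~\cite{lee}. The
proof in~\cite{shah} constructs a QBD representation and applies the mean-drift
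criterion for such processes~\cite{neuts}. It displays the calculation for
$k=2$. The calculations for $k=3$ and for the $O(n^{-2})$ bound are not shown,
and the ordering of the policies is taken as evident. The
monograph~\cite[Theorem~2.3]{aggarwal} follows the same route, and we know of no
other proof for general $k$. We use only the definitions from these works, and
we prove each of these steps.

\subsection{Assembly queues and entanglement switches}
The Markov chain in Theorem~\ref{thm:leads} has been studied under another
name. It is the chain of a quantum switch with $n$ links, each with a memory of
size $t+1$, that combines $k$ links at a time. Vardoyan et al.~\cite{vardoyan}
solve it for $k=2$, and their capacity formula for memory size two agrees
with~\eqref{eq:k2} below. Nain et al.~\cite{nain} treat larger $k$ with infinite
memory, using Lyapunov functions and the balance equations of linear and
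quadratic test functions. They list finite memory as a direction for future
work. Our equation for $wz$ is an instance of the same standard test-function
method.

\subsection{Saturation and coupling}
Finding a stability threshold from a backlogged system is the saturation rule of
Baccelli and Foss~\cite{baccelli}. Comparing throughputs by coupling cumulative
counts is also a known device; see, for example, Leskel\"a~\cite{leskela}. The
end of the proof of Theorem~\ref{thm:arrivals} is the argument of
Loynes~\cite{loynes}.

\section{Our Approach and Notation for Throughput Analysis}\label{sec:approach}
Give each server an independent Poisson clock of rate $1$. When the clock
\emph{rings}, the server finishes its job if it has one.

Consider the backlogged MDS-Reservation$(t)$ queue. Let $D(T)$ be the number of
batches that have left the buffer by time $T$, and let $z$ be the number of idle
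servers. Define the \emph{lead} $x_s$ of server $s$ as the number of waiting
batches from which it has taken a job, plus one if it is idle. The leads evolve
by a rule that refers to nothing else.

\begin{algorithm}[H]
\caption{Evolution of the leads}\label{alg:leads}
\begin{algorithmic}
\State \textbf{On} a ring at server $s$
\State \quad Replace $x_s$ by $\min(x_s+1,\,t+1)$
\State \quad \textbf{If} $k$ leads are now positive, subtract $1$ from each of
them and add $1$ to $D$
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $n=4$, $k=2$ and $t=1$, and start from the leads $(0,0,0,0)$. Server $1$
rings and takes a job of the first waiting batch, which gives $(1,0,0,0)$. It
rings again and must idle, which gives $(2,0,0,0)$. Now server $3$ rings and
takes the other job. The batch leaves the buffer and server $1$ starts on the
next batch, so the leads return to $(1,0,0,0)$.
\end{example}

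\begin{theorem}\label{thm:leads}
In the backlogged MDS-Reservation$(t)$ queue with $1\le t\le\infty$, at most
$k-1$ leads are positive, a server is idle exactly when its lead is $t+1$, and
the leads follow Algorithm~\ref{alg:leads}. For finite $t$ they form a finite
Markov chain with a unique stationary distribution, under which
\begin{equation}\label{eq:work}
\resv{t}=\lim_{T\to\infty}\frac{D(T)}{T}=\Bigl(1-\frac{\E z}{n}\Bigr)\frac nk .
\end{equation}
\end{theorem}

The symbols $\E$ and $\Prob$ always refer to this stationary distribution.

\section{Lower Bounds: MDS-Reservation$(t)$ Queues}\label{sec:reservation}
\subsection{MDS-Reservation(1)}
Let $w\in\{1,\dots,k\}$ be the number of jobs of the first waiting batch that
have not started. When $t=1$, there are $n-k+w$ servers of lead $0$, $k-w-z$ of
lead $1$, and $z$ of lead $2$. By Algorithm~\ref{alg:leads}, the pair $(w,z)$
moves as follows:
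\begin{equation}\label{eq:moves}
\begin{aligned}
&\text{at rate } n-k+w: && \text{to } (w-1,z) \text{ if } w>1,
   \text{ and to } (k-z,0) \text{ if } w=1;\\
&\text{at rate } k-w-z: && \text{to } (w,z+1).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:product}
In the backlogged MDS-Reservation$(1)$ queue,
\begin{equation}\label{eq:product}
\E[(n-k+2w)\,z]=\E[w(k-w)] .
\end{equation}
Consequently $\E z\le k^2/(4(n-k+2))$.
\end{theorem}

\subsection{MDS-Reservation$(t)$ for a general $t$}
A larger window never slows the queue, and the idleness vanishes as the window
grows.

\begin{theorem}\label{thm:window}
For the backlogged MDS-Reservation$(t)$ queues:
\begin{enumerate}
\item[(a)] If all the queues use the same clocks, then for every $T$ the count
$D(T)$ is nondecreasing in $t\in\{1,2,\dots,\infty\}$.
\item[(b)] For finite $t\ge1$, $\E z\le n^2/(t+2)$.
\end{enumerate}
\end{theorem}

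\section{Throughput Comparison of the Scheduling Policies}\label{sec:comparison}
\subsection{Maximum throughput}
The following is~\cite[Theorem~8]{shah}, with an explicit bound in place of the
$O(n^{-2})$ term.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $\mu=1$. For every $t\ge0$,
\[
\rho^*_{\mathrm{MDS}}=\rho^*_{M^k/M/n(t)}=\frac nk .
\]
For every $t\ge1$,
\begin{equation}\label{eq:bound}
\Bigl(1-\frac{k^2}{4n(n-k+2)}\Bigr)\frac nk\le\resv{1}\le\resv{t}\le\frac nk ,
\end{equation}
where the left side is $(1-O(n^{-2}))\,n/k$ for fixed $k$. When $k=2$,
\begin{equation}\label{eq:k2}
\resv{1}=\Bigl(1-\frac1{2n^2-2n+1}\Bigr)\frac nk ,
\end{equation}
and when $k=3$,
\begin{equation}\label{eq:k3}
\resv{1}=\Bigl(1-\frac{4n^3-8n^2+2n+4}{3n^5-12n^4+22n^3-29n^2+26n-8}\Bigr)\frac nk .
\end{equation}
\end{theorem}

\begin{remark}
The condition $t\ge1$ in~\eqref{eq:bound} is also made in the proof
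in~\cite{shah}, and it is necessary. Under their policy MDS-Reservation$(0)$, a
batch starts only when $k$ servers are idle. The mean time between starts is
then $\sum_{j=0}^{k-1}1/(n-j)$, so the fraction lost is of order $1/n$ for fixed
$k\ge2$.
\end{remark}

\begin{remark}
For $t=1$ and fixed $k\ge2$, the order $n^{-2}$ is exact. A server of lead $0$
rings while $w=j$ at most once per batch, so $(n-k+j)\Prob(w=j)\le n/k$. These
$k$ probabilities sum to $1$, so each tends to $1/k$ as $n\to\infty$. The right
side of~\eqref{eq:product} therefore tends to $(k^2-1)/6$, and the fraction lost
is $\E z/n\sim(k^2-1)/(6n^2)$.
\end{remark}

\subsection{Poisson arrivals}
The next result is not used in the proof of Theorem~\ref{thm:main}. It shows
that the same values are obtained if maximum throughput is read as the stability
threshold of the queue with arrivals.

\begin{theorem}\label{thm:arrivals}
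Let any queue of Definition~1 start empty, and let batches arrive as a Poisson
process of rate $\lambda$. Almost surely, batches are served at long-run rate
$\min(\lambda,\rho^*)$. If $\lambda<\rho^*$, the number of batches in the system
is bounded in probability.
\end{theorem}

\section{Discussion and Open Problems}\label{sec:discussion}
The proof rests on exponential service times, which make the leads a Markov
chain. It would be interesting to know which other service distributions keep
the loss of MDS-Reservation$(1)$ at $O(n^{-2})$. Servers of unequal speeds are
another natural case: the coupling in Theorem~\ref{thm:window}(a) still applies,
but the pair $(w,z)$ is no longer a Markov chain. Finally, we have considered
only throughput. We do not know whether a balance equation as simple
as~\eqref{eq:product} controls the latency.

\appendix[Proofs of Theorems]

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:leads}}]
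A server takes jobs in the order of the batches, so the waiting batches from
which it has taken a job form an initial segment of the window. It is idle only
if that segment is the whole window. Hence $x_s=t+1$ exactly when $s$ is idle.
The servers of positive lead are those that have taken a job from the first
waiting batch, so there are at most $k-1$ of them.

A ring at an idle server does nothing. A busy server that rings either takes a
job from the next batch in the window or becomes idle, and in both cases its
lead rises by one. If $k$ leads are now positive, it has taken the last job of
the first batch, and that batch leaves the buffer. Each busy server of positive
lead then loses one. The idle servers, at most $k-1$ in number, all start on the
batch that enters the window, so their leads fall from $t+1$ to $t$. This is
Algorithm~\ref{alg:leads}.

Let $t$ be finite. Repeated rings at servers of lead $0$ bring any state to
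$(0,\dots,0)$, so the stationary distribution is unique. Jobs finish at rate
$n-z$, and the number finished differs from $kD$ by a bounded amount. The number
of served batches lies between $D-n$ and $D$. The ergodic theorem for finite
Markov chains now gives~\eqref{eq:work}.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:product}}]
The first move in~\eqref{eq:moves} lowers $wz$ by $z$, whether $w>1$ or $w=1$.
The second raises it by $w$. In steady state the mean rate of change of $wz$ is
zero, so
\[
\E[(n-k+w)\,z]=\E[(k-w-z)\,w].
\]
This is~\eqref{eq:product}. The bound follows from $w\ge1$ and
$w(k-w)\le k^2/4$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:window}}]
(a) Put $y_s=D+x_s$. Some lead is zero, so $D=\min_r y_r$. In terms of the
vector $y$, the two steps of Algorithm~\ref{alg:leads} are the following map
$\Phi^t_s$:
\begin{quote}
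replace $y_s$ by $\min(y_s+1,\ \min_r y_r+t+1)$; then raise every coordinate
that is below the $k$th largest coordinate to that value.
\end{quote}
Indeed, the second step acts only when $k$ leads have become positive, and then
it raises the other coordinates from $D$ to $D+1$. The map $\Phi^t_s$ is
nondecreasing in every coordinate of $y$ and in $t$. The initial vector does not
depend on $t$. By induction on the rings, $y$ is nondecreasing in $t$ at all
times, and hence so is $D$.

(b) Fix servers $s\ne r$ and let $\delta=x_s-x_r$, which changes by at most one
at each ring. From a value $j\ge0$, it can rise only when $s$ rings. From the
value $j+1$, it falls whenever $r$ rings. Balancing the crossings between $j$
and $j+1$ gives $\Prob(\delta=j+1)\le\Prob(\delta=j)$ for $0\le j\le t$, and so
$\Prob(\delta=t+1)\le1/(t+2)$. If $s$ is idle, then $x_s-x_r=t+1$ for some $r$,
because some lead is zero. Summing over the pairs $(s,r)$ proves the bound.
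\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Each served batch uses $k$ rings, so no policy has a rate above $n/k$. The
backlogged \MkMn$(t)$ queue starts jobs in order and never idles, so it attains
$n/k$. By Theorem~\ref{thm:window} and~\eqref{eq:work}, the MDS queue is at
least as fast as every MDS-Reservation$(t)$ queue, and $\resv{t}\to n/k$. So it
too attains $n/k$. The bounds~\eqref{eq:bound} follow from~\eqref{eq:work} and
Theorems~\ref{thm:product} and~\ref{thm:window}(a).

For the exact formulas, let $t=1$ and $p=\Prob(w=1)$. Batches leave the buffer
at rate $(n-k+1)p$, so~\eqref{eq:work} gives
\begin{equation}\label{eq:loss}
n=k(n-k+1)\,p+\E z .
\end{equation}
To find the fraction lost, $\E z/n$, we therefore need only the ratio of $\E z$
to $p$.

\emph{The case $k=2$.} Here $z=0$ unless $w=1$, so~\eqref{eq:product} reads
$n\,\E z=p$. Then~\eqref{eq:loss} becomes $n=(2n(n-1)+1)\,\E z$, which
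proves~\eqref{eq:k2}.

\emph{The case $k=3$.} The states $(w,z)$ with $z>0$ are $(2,1)$, $(1,1)$ and
$(1,2)$. Let $a$ and $b$ be the probabilities of $(2,1)$ and $(1,2)$. Balance at
these two states shows that $(2,0)$ has probability $(n-1)a$ and that $(1,1)$
has probability $(n-2)b$. Thus $\Prob(w=2)=na$ and $\E z=a+nb$.
Equation~\eqref{eq:product} reads $(n+1)a+(n-1)nb=2(na+p)$, which is the first
of the two equations
\[
(n-1)(nb-a)=2p,\qquad n(n-1)\,a=(n-2)(p-b).
\]
The second balances the entries to the set $\{w=1\}$ with the exits from it;
note that the move from $(1,2)$ to $(1,0)$ is not an exit. Eliminating $a$ gives
$b=(3n-2)p/\Delta$, where $\Delta=n^3-n^2+n-2$. Hence
\[
\E z=2nb-\frac{2p}{n-1}=\frac{\Gamma\,p}{(n-1)\Delta},
\qquad \Gamma=4n^3-8n^2+2n+4 .
\]
By~\eqref{eq:loss}, $\E z/n=\Gamma/\bigl(3(n-1)(n-2)\Delta+\Gamma\bigr)$.
Expanding the denominator proves~\eqref{eq:k3}.
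\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem~\ref{thm:arrivals}}]
Let $A(T)$, $S(T)$ and $N(T)$ count the arrivals, the served batches and the
rings up to time $T$. For every policy, $S\le\min(A,N/k)$.

\emph{Leads with arrivals.} Consider MDS-Reservation$(t')$ with
$1\le t'\le\infty$. Let a server that is free \emph{claim} a job at once, from
the earliest batch that has an unclaimed job and in which it has not claimed
before. This batch may be outside the window or may not have arrived, in which
case the job starts when the batch enters the window. Claims leave the policy
unchanged, except that they decide which idle servers receive a new batch.

Let $D$ now count the fully claimed batches, and let $x_s$ count the other
batches in which $s$ has claimed a job. In the backlogged queue these agree with
the earlier definitions. We have $D-n\le S\le D$, and the latest claim of $s$ is
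in a batch numbered at most $y_s=D+x_s$. A ring at $s$ applies $\Phi^{t'}_s$ to
$y$, unless that batch has not arrived. In that case the ring is ignored, and
$y_s>A$.

Let bars denote the backlogged queue with a finite window $t\le t'$ and the same
clocks. If $t=t'$, then $y\le\bar y$ at all times, because the two vectors start
equal, the maps are monotone, and rings never lower $\bar y$. So $S\le\bar D$,
and the upper bound $\min(\lambda,\rho^*)$ holds for all three policies.

\emph{Lower bound.} We show that for every $T$ there is a $u\in[0,T]$ with
\begin{equation}\label{eq:lindley}
S(T)\ge A(u)+B(T)-B(u)-C,
\end{equation}
where $C$ is a constant. Here $B=\bar D$ for MDS-Reservation$(t')$, and $B=N/k$
for \MkMn$(t)$.

For MDS-Reservation$(t')$, let $u$ be the supremum of the times in $[0,T]$ at
which $A\le D+t$, so that $A(u)\le D(u)+t+1$. A ring ignored after $u$ has
$y_s>A>D+t$, and then $\Phi^t_s(y)\le y$. Thus every ring in $(u,T]$ replaces
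$y$ by a vector at least $\Phi^t_s(y)$. At time $u$ we have $y\ge\bar y+c$ in
every coordinate, with $c=D(u)-\bar D(u)-t-1$. This inequality persists until
$T$, since $\Phi^t_s$ is monotone and commutes with adding a constant. Hence
$D(T)\ge\bar D(T)+c$, which gives~\eqref{eq:lindley} with $C=n+2t+2$. This
argument allows any initial leads in the barred queue, and we now take them to
be stationary.

For \MkMn$(t)$, let $u$ be the supremum of the times in $[0,T]$ at which at most
$t$ batches wait. Then $S(u)\ge A(u)-(n+t+1)$, and every ring in $(u,T]$
finishes a job. At time $T$, at most $n+t+1$ batches are started but not served.
This gives~\eqref{eq:lindley} with $C=2(n+t+1)$.

In both cases $B$ is independent of $A$ and has stationary ergodic increments,
with rate $\beta=\resv{t}$ or $\beta=n/k$. Almost surely, $A(u)=\lambda u+o(T)$
and $B(u)=\beta u+o(T)$ uniformly in $u\le T$. So~\eqref{eq:lindley} gives
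$\liminf S(T)/T\ge\min(\lambda,\beta)$. It also bounds $A(T)-S(T)$ by $C$ plus
the largest increment of $A-B$ over an interval ending at $T$. By stationarity,
that increment is stochastically at most the supremum of the increments of $A-B$
over the intervals $(-v,0]$, $v\ge0$. The supremum is almost surely finite when
$\lambda<\beta$. To finish, take $t=t'$ if $t'$ is finite, and let $t\to\infty$
for the MDS queue.
\end{IEEEproof}

\end{document}
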